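# The Worst Case of Forgetting in $\mathcal{ALC}$ Is Reached by a Single $\mathcal{EL}$ Definition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how simple a TBox can be while forgetting in $\mathcal{ALC}$ stays as difficult as it is in general. We take a single definition $A\equiv C$, where $C$ is an $\mathcal{EL}$-concept over one other concept name $B$ and one role name, and forget $B$ while preserving all $\mathcal{ALC}$-consequences. We prove that the existence of a uniform interpolant is 2-ExpTime-complete in this case, as is the inseparability of two such definitions. We also prove that uniform interpolants can require triple exponential size and double exponential role depth. Up to polynomials in the topmost exponent, these bounds match the upper bounds known for arbitrary $\mathcal{ALC}$-TBoxes.

## 1 Introduction

Many description logic (DL) ontologies are essentially lists of definitions. A typical entry has the form $A\equiv C$, where $C$ is built from other terms by conjunction and existential restriction, the constructors of $\mathcal{EL}$. To re-use, summarize or publish part of such an ontology, one wants to *forget* some terms and keep everything that follows about the others. A TBox that axiomatizes the remaining consequences in the remaining vocabulary is a *uniform interpolant*. If consequences that involve negation and disjunction matter, then the interpolant has to preserve all consequences in $\mathcal{ALC}$.

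Lutz and Wolter [2011] determined the cost of forgetting in $\mathcal{ALC}$. The existence of a uniform interpolant is 2-ExpTime-complete. If there is one, then there is one of double exponential role depth and triple exponential size, and the size bound is tight. The result of forgetting can always be represented by an alternating automaton with exponentially many states. Their lower bounds build on [Ghilardi et al., 2006]. They use general TBoxes, Boolean constructors, and a growing number of forgotten symbols.

There are reasons to expect better bounds for lists of definitions. When only $\mathcal{EL}$-consequences are preserved, forgetting is feasible for large $\mathcal{EL}$-terminologies [Konev et al., 2009], and their inseparability is decidable in polynomial time [Konev et al., 2012]. For general $\mathcal{EL}$-TBoxes, the existence of uniform $\mathcal{EL}$-interpolants is ExpTime-complete [Lutz et al., 2012] and their size can be triple exponential [Nikitina and Rudolph, 2014]. That construction does not directly give the same bound for $\mathcal{ALC}$-interpolants, since disjunction saves one exponential [Jung et al., 2025].

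Two examples of Lutz and Wolter point in the other direction. One is an acyclic $\mathcal{EL}$-TBox that has no uniform $\mathcal{ALC}$-interpolant. The other is the definition $A\equiv B\sqcap\exists r.B$, whose interpolant is already not obvious.

We show that TBoxes of the shape of this last example exhibit the worst case. Call $A\equiv C$ a *basic definition* if $C$ is an $\mathcal{EL}$-concept whose symbols are $B$ and $r$. We forget $B$ and preserve $\mathcal{ALC}$-consequences. Our results are as follows.

1. It is 2-ExpTime-complete to decide whether a basic definition has a uniform interpolant, and whether two basic definitions are inseparable.
2. There are basic definitions of size polynomial in $n$ that have uniform interpolants, all of which have size at least $2^{2^{2^n}-1}$ and role depth at least $2^{2^n}$.
3. For the same definitions, the automata representation needs at least $2^n$ states.

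Thus none of the upper bounds above can be lowered by an exponential by demanding acyclicity, removing negation and disjunction, or bounding the number of axioms, roles, kept names and forgotten names. This remains true when all these restrictions are imposed together. To our knowledge, Results 1 and 2 were not known even for arbitrary acyclic $\mathcal{EL}$-TBoxes.

The proofs simulate automata with exponentially many states by basic definitions. The closest earlier work that we know concerns two other problems. Konev et al. [2013] show that acyclic $\mathcal{EL}$-TBoxes make *model-theoretic* inseparability undecidable. Kikot et al. [2021] show that boundedness of monadic datalog is 2-ExpTime-hard with one recursive rule. The idea of packing many rules into one also appears in [Gottlob and Papadimitriou, 2003].

We borrow several standard tools: the guessing of errors in computations [Meyer and Stockmeyer, 1972], the $2^n$-bit counter of [Ghilardi et al., 2006], and the style of argument of formula size games [Adler and Immerman, 2003; French et al., 2013]. The "switches" of Section 3 were suggested by the selector variables of Papadimitriou and Wolfe [1988].

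Full proofs are given in the appendix.

## 2 Getting Started

We use the standard syntax and semantics of $\mathcal{ALC}$. An $\mathcal{EL}$-concept uses only $\top$, concept names, $\sqcap$ and $\exists r$. We write $\exists r^m.D$ for $m$ nested restrictions. A TBox is a finite set of concept inclusions. Every TBox can be written as $\{\top\sqsubseteq D\}$ with $D$ in negation normal form. This changes neither the role depth nor the number of occurrences of role restrictions $\exists r$ and $\forall r$.

Throughout the paper, $\Sigma=\{A,r\}$. We use the fact that $\Sigma$-bisimilar elements satisfy the same $\mathcal{ALC}$-concepts over $\Sigma$.

**Definition 1.** Two TBoxes are *$\Sigma$-inseparable* if they entail the same $\mathcal{ALC}$-inclusions over $\Sigma$. A *uniform $\Sigma$-interpolant* of $\mathcal T$ is an $\mathcal{ALC}$-TBox over $\Sigma$ that is $\Sigma$-inseparable from $\mathcal T$. A *basic definition* is a TBox $\{A\equiv C\}$, where $C$ is an $\mathcal{EL}$-concept with signature $\{B,r\}$.

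For example, $\{A\equiv B\sqcap\exists r.B\}$ has the uniform $\Sigma$-interpolant
$$\{A\sqsubseteq\exists r.(A\sqcup\neg\exists r.A)\}$$
[Lutz and Wolter, 2011]. The $\mathcal{EL}$-consequences of a basic definition, in contrast, are always trivial to describe.

**Proposition 2.** *A basic definition $\{A\equiv C\}$ with $C$ of role depth $m$ entails the same $\mathcal{EL}$-inclusions over $\Sigma$ as $\{A\sqsubseteq\exists r^m.\top\}$.*

## 3 Characterizing the Consequences of a Definition

We introduce a succinct automaton model, translate each automaton into a basic definition, and characterize the $\Sigma$-consequences of that definition.

**Definition 3 (Automaton).** An *automaton* $M$ has a finite alphabet $\Gamma$ with a start letter $\triangleright$, states $\{0,1\}^n$ with $n\ge1$, an initial state $\iota$, and a set $\delta(q,\gamma)$ of *moves* for each state $q$ and letter $\gamma$. A move is $\mathsf{stop}$, $(\Diamond,q')$ or $(\Box,q')$, with $q'\ne\iota$. We require
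$$\delta(\iota,\gamma)=\{\mathsf{stop}\}\ \text{ for }\gamma\neq\triangleright,\qquad \delta(q,\triangleright)=\emptyset\ \text{ for }q\ne\iota.$$

The automaton is presented by a propositional CNF $\Phi$ with the following variables:

- $s_1,\dots,s_n$ for $q$, and $s'_1,\dots,s'_n$ for $q'$;
- $c_\gamma$ for each letter $\gamma$;
- $m_\Diamond$ and $m_\Box$ for the kind of move, both false meaning $\mathsf{stop}$;
- any number of auxiliary variables.

Each satisfying assignment makes exactly one $c_\gamma$ and at most one of $m_\Diamond,m_\Box$ true. The satisfying assignments encode exactly the triples of a state $q$, a letter $\gamma$ and a move in $\delta(q,\gamma)$. Such a CNF can be computed in polynomial time from a Boolean circuit for $\delta$.

**Definition 4 (Arena).** An *arena* is a set of positions, some of which are *free*. Each position has a set of *options* $(\gamma,S)$, where $\gamma\in\Gamma$ and $S$ is a non-empty set of positions.

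The *winning sets* $W(q)$ are the greatest sets such that $d\in W(q)$ iff $d$ is free or has an option $(\gamma,S)$ on which some move in $\delta(q,\gamma)$ *succeeds*. Here

- $\mathsf{stop}$ always succeeds;
- $(\Diamond,q')$ succeeds if $S\cap W(q')\ne\emptyset$;
- $(\Box,q')$ succeeds if $S\subseteq W(q')$.

We write $W_m(q)$ for the $m$-th approximant of this greatest fixpoint, starting with all positions for $m=0$. Note that $W(q)\subseteq W(\iota)$ for all $q$. We call $M$ *bounded* if there is an $m$ such that $W_m(\iota)=W(\iota)$ in all arenas.

The idea of the translation is as follows. The inclusion $A\sqsubseteq C$ lets each element of $A$ choose paths along which to satisfy $C$. These choices will encode an assignment to the variables of $\Phi$. The inclusion $C\sqsubseteq A$ forbids $C$ outside $A$. If an element outside $A$ is made to satisfy all conjuncts of $C$ but one, then the last conjunct becomes a constraint on the assignment.

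The main obstacle is that an interpretation can disable any of these constraints by putting the relevant element into $A$. A uniform interpolant must also describe such interpretations. We therefore give each constraint a *switch*. Turning it on violates that constraint and releases all constraints with other switches. A missing constraint then makes the position free.

**Rules and tests.** Fix $M$ and $\Phi$. We write $\bar a$ for the complement of a literal $a$. An *atom* is a literal, or an expression $\mathsf{sel}(a)$ or $\mathsf{some}(a)$ with $a$ a literal over $s_1,\dots,s_n$. These expressions will say that $a$ holds at a selected successor and at some successor, respectively.

A *rule* consists of a set of atoms, its *core*, and a literal, its *switch*. The core is a forbidden conjunction. There are three kinds of rules.

- For each $\gamma\in\Gamma$, there is a *letter rule* with core $\{\neg c_\gamma\}$.
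- For each clause of $\Phi$, there is a *clause rule* whose core consists of the complements of its literals.
- For each literal $a$ over $s_1,\dots,s_n$, with primed version $a'$, there are two *transfer rules*, with cores $\{m_\Diamond,\overline{a'},\mathsf{sel}(a)\}$ and $\{m_\Box,\overline{a'},\mathsf{some}(a)\}$.

Number the rules $1,\dots,k$. All letter rules share the switch $\neg e_0$. Every other rule $i$ has its own switch $e_i$. These variables are new. The *guard* $g$ is the set of complements of all switches. There are switches of both polarities, so $|g|\ge2$.

The *tests of a rule* with switch $\sigma$ are the sets $\{\sigma,a\}$, where $a$ is in the core or in $g\setminus\{\bar\sigma\}$. Tests are read as disjunctions. In addition, $\{a\}$ is a test for each literal $a$. A test is *modal* if it contains $\mathsf{sel}$ or $\mathsf{some}$. No test contains two complementary literals, and the only literal in a modal test is a positive switch.

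**Steps.** We use the *marks* $\mathsf N$, $\mathsf S$, $\mathsf Y_1,\dots,\mathsf Y_k$, $\mathsf Z_1,\dots,\mathsf Z_\ell$, and $\mathsf U_\kappa,\mathsf H_\kappa$ for each test $\kappa$, where $\ell=12k$. Identify the marks with $1,\dots,\mu-1$ and put $\lambda=2\mu+1$. For a set $X$ of marks, define the *step*
$$\langle X\rangle D=\exists r.(B_1\sqcap\exists r.(B_2\sqcap\cdots\exists r.(B_\lambda\sqcap D)\cdots)).$$
If $X=\emptyset$, all $B_j$ are $\top$. Otherwise $B_j=B$ for
$$j\in\{\mu+1,\lambda\}\cup\{\mu+1+i\mid i\in X\},$$
and $B_j=\top$ for all other $j$. We omit braces around single marks. Note that $\langle X\rangle D$ implies $\langle X'\rangle D$ when $X'\subseteq X$.

**The concept.** For tests $\kappa$ and literals $a$, put
$$
\begin{aligned}
E_\kappa&=\begin{cases}\langle\mathsf H_\kappa\rangle\top&\text{if $\kappa$ is not modal,}\\ \langle\mathsf S\rangle R_a&\text{if }\mathsf{sel}(a)\in\kappa,\\ \langle\emptyset\rangle R_a&\text{if }\mathsf{some}(a)\in\kappa,\end{cases}\\
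T_\kappa&=\langle\mathsf U_\kappa\rangle(\langle\mathsf H_\kappa\rangle\top\sqcap\langle\mathsf N\rangle E_\kappa),\\
R_a&=\langle\mathsf Z_1\rangle\cdots\langle\mathsf Z_\ell\rangle\mathop{\sqcap}_{b\in g\cup\{a\}}T_{\{b\}}.
\end{aligned}
$$
This is not circular, as $R_a$ uses no modal test. The concept $T_\kappa$ will evaluate $\kappa$, and $R_a$ will read $a$ and the guard in the assignment of another element.

Each variable $v$, including the switch variables, gets a branch $G_v$. One more branch leads to the successors:
$$
\begin{aligned}
G_v&=\langle\{\mathsf U_\kappa\mid v\in\kappa\text{ or }\neg v\in\kappa\}\rangle\Big(\big(\mathop{\sqcap}_{\kappa\ni\neg v}\langle\mathsf H_\kappa\rangle\top\big)\sqcap\langle\mathsf N\rangle\big(\langle\emptyset\rangle^{\ell+4}\top\sqcap\mathop{\sqcap}_{\kappa\ni v}E_\kappa\big)\Big),\\
G_{\mathrm{suc}}&=\langle\{\mathsf U_\kappa\mid\kappa\text{ modal}\}\rangle\Big(\big(\mathop{\sqcap}_{\kappa\text{ modal}}\langle\mathsf H_\kappa\rangle\top\big)\sqcap\langle\mathsf N\rangle\langle\mathsf S\rangle\top\Big).
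\end{aligned}
$$
Let $p_i=6i-3$ for $1\le i\le k$. Let $X_t=\{\mathsf Z_t\}\cup\{\mathsf Y_i\mid t=p_i+1\}$, and define
$$
\begin{aligned}
H&=\langle\{\mathsf H_\kappa\mid\kappa\text{ a test}\}\rangle\top,\\
P&=\langle X_1\rangle\cdots\langle X_\ell\rangle\big(G_{\mathrm{suc}}\sqcap\mathop{\sqcap}_vG_v\big),\\
C_i&=\langle\mathsf Y_i\rangle\langle\mathsf Z_{p_i+2}\rangle\cdots\langle\mathsf Z_\ell\rangle\mathop{\sqcap}_{\kappa\text{ a test of rule }i}T_\kappa .
\end{aligned}
$$
Obtain $P^+$ from $P$ by adding, for each $i$, the conjuncts $H$, $P$ and all $C_j$ with $j\neq i$ directly after the $p_i$-th step. Finally, put
$$C_M=H\sqcap P^+\sqcap C_1\sqcap\dots\sqcap C_k,\qquad\mathcal T_M=\{A\equiv C_M\}.$$
This is a basic definition, and it can be computed in polynomial time from the presentation of $M$.

**The arena of an interpretation.** The *skeleton* of $C_M$ is the tree that has one edge, labelled $X$, for each occurrence of a step $\langle X\rangle$. We name some of its parts.

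- The *spine* is the path $X_1,\dots,X_\ell$ of $P^+$. Its node at depth $p_i$ is the *$i$-th check node*.
- At the end of the spine, the *first* and *second node* of $v$ are the targets of the outer step of $G_v$ and of the following $\mathsf N$-step.
- At the end of the spine, the *hub* and the *selected node* are the targets of the $\mathsf N$-step and the $\mathsf S$-step of $G_{\mathrm{suc}}$.

Let $\mathcal I$ be an interpretation. A *step successor* of $d$ is an element reached from $d$ by an $r$-path of length $\lambda$. A *placement at $d$* is a map $h$ from the skeleton to $\mathcal I$ that sends the root to $d$ and children to step successors. Placements do not depend on $B$.

A placement $h$ defines a set $\nu(h)$ of literals. It contains $v$ if the first node of $v$ is mapped into $A$, and $\neg v$ if the second node is. Accordingly, $v$ has one of the *patterns* $00,10,01,11$.

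We say that $h$ *arms* rule $i$ if it maps the $i$-th check node outside $A$, and maps into $A$ the nodes $p_1,\dots,p_k$ steps along the copy of $P$ attached to that check node.

We call $h$ *silent* if $g\not\subseteq\nu(h)$, and the switch $\sigma$ of every armed rule satisfies $\sigma\notin\nu(h)$ and $g\setminus\{\bar\sigma\}\not\subseteq\nu(h)$.

The elements of $\mathcal I$ form an arena as follows.

- An element $d$ is free if $d\notin A^{\mathcal I}$ or there is a silent placement at $d$.
- It has the option $(\gamma,S)$ if there is a placement at $d$ such that the armed rules are exactly the letter rule of $\gamma$ and all clause and transfer rules, both patterns $10$ and $01$ occur, and $S$ is the set of step successors of the image of the hub.

Call $d$ *inert* if some placement at $d$ arms no rule. Call $d$ *good* if it is inert or belongs to $W(\iota)$. All these notions depend only on $A$, $r$ and the elements reachable from $d$. The following is our main technical result.

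**Theorem 5.** *For every interpretation $\mathcal I$:*

1. *if $\mathcal I$ is a model of $\mathcal T_M$, then all its elements are good;*
2. *if all elements of $\mathcal I$ are good, then each of them is $\Sigma$-bisimilar to an element of a model of $\mathcal T_M$.*

The approximants of goodness can be expressed in $\mathcal{ALC}$. This gives a criterion for the existence of interpolants.

**Lemma 6.** *For each $m$, there is a $\Sigma$-concept $\mathsf{Good}_m$ that defines the elements that are inert or in $W_m(\iota)$. We have $\mathcal T_M\models\top\sqsubseteq\mathsf{Good}_m$. If $M$ is bounded, then $\mathcal T_M$ has a uniform $\Sigma$-interpolant.*

For lower bounds, we need interpretations with prescribed arenas. A *graph* is a finite directed graph whose vertices are labelled with letters and each have a successor. We view it as an arena without free positions. The only option of a vertex consists of its letter and its set of successors.

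The *gadget* for a letter $\gamma$ consists of a path $x_0\to\dots\to x_\ell$ and two branches
$$x_\ell\to y_1\to y_2,\qquad x_\ell\to z_1\to z_2.$$
Its *exits* are $y_2$ and $z_2$. The following elements are in $A$:

- $y_1$ and $z_2$;
- $x_0,x_6,x_{12},\dots,x_{\ell-6}$;
- $x_{p_i}$, whenever $i$ is the letter rule of a letter other than $\gamma$.

For a graph $\mathcal G$, take one gadget per vertex, and connect its exits to the elements $x_0$ of the gadgets of all successors. Then put a path of $\lambda-1$ new elements outside $A$ in front of every element, and redirect the incoming edges to the start of this path. This is the $\Sigma$-interpretation $\mathcal I_{\mathcal G}$.

We write $x_\rho$ for the element $x_0$ of the vertex $\rho$. The start of the path in front of it is the *entry* of $\rho$. A vertex is a *source* if it has no predecessor and all other vertices reachable from it are in $W(\iota)$.

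**Lemma 7.** *Let $\rho$ be a source of $\mathcal G$.*

1. *If $\rho\in W(\iota)$, then $x_\rho$ is $\Sigma$-bisimilar to an element of a model of $\mathcal T_M$. Otherwise, $x_\rho$ fails $\mathsf{Good}_m$ for some $m$.*
2. *If $\{\top\sqsubseteq D\}$ is a uniform $\Sigma$-interpolant of $\mathcal T_M$, then $x_\rho$ satisfies $D$ iff $\rho\in W(\iota)$.*

## 4 Checking Computations / Complexity

Both of our applications use automata that search for an error along a path. Let $\Gamma'=\Gamma\setminus\{\triangleright\}$. Let $O$ be a finite, non-empty, prefix-closed set of *open* words over $\Gamma'$. Let $F\subseteq O\Gamma'\setminus O$ be a set of *final* words. The remaining words in $O\Gamma'\setminus O$ are *errors*.

A *run* on a word is a sequence of $\Diamond$-moves that starts in a fixed state $q_0\neq\iota$ and reads the word. We say that $q_0$ *checks* $(O,F)$ if the following hold.

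- **(C1)** Every open word has a run, and no final word has one.
- **(C2)** For $u\in O$ and $\gamma\in\Gamma'$, some run on $u$ ends in a state $q$ with $\mathsf{stop}\in\delta(q,\gamma)$ iff $u\gamma$ is an error.
- **(C3)** Every $\Box$-move of a state on a run leads to a state that has no moves other than $\mathsf{stop}$.

Let $L$ be larger than the length of every open word.

**Lemma 8.** *If $q_0$ checks $(O,F)$, then $W_{L+1}(q_0)=W(q_0)$ in every arena.*

Fix an exponentially space-bounded alternating Turing machine with a 2-ExpTime-hard word problem [Chandra et al., 1981]. We may assume that all its computations halt, and that every non-halting configuration has a 0-successor and a 1-successor.

For a given input, write configurations as words of length $2^n$, with $n$ polynomial in the input length. The machine state is attached to the scanned cell. Let $\Gamma'$ consist of the letters used for this and new letters $0,1,\dagger$. The open words are the prefixes of the words
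$$\alpha_0b_1\alpha_1\cdots b_t\alpha_t,$$
where $\alpha_0$ is the initial configuration and $\alpha_i$ is the $b_i$-successor of $\alpha_{i-1}$. The final words are obtained by appending $\dagger$ when $\alpha_t$ is halting and accepting.

A state $q_0$ that checks these sets works as follows. The automaton stores its position in the current configuration, whether this is the first configuration, the last bit $b_i$, and the machine state that it has seen. This detects errors in $\alpha_0$ and directly after a configuration. It may also guess a cell of $\alpha_{i-1}$ and store its index, its content and the contents of its neighbours. Together with $b_i$, these determine the same cell of $\alpha_i$, and the automaton can stop if it reads a different letter there. There is no $\Diamond$-move on $\dagger$.

We add three states.

- For $b\in\{0,1\}$, the state $\mathit{no}_b$ stops on all letters in $\Gamma'\setminus\{b\}$ and has no other moves. On the last letter of a universal configuration, a run may take the move $(\Box,\mathit{no}_b)$. This claims that the $b$-successor is missing.
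- The state $q_\infty$ has the single move $(\Box,q_\infty)$ on every letter in $\Gamma'$.

We obtain two automata $M_0$ and $M_1$, which differ only on the start letter:
$$\delta_0(\iota,\triangleright)=\{(\Diamond,q_0)\},\qquad\delta_1(\iota,\triangleright)=\{(\Diamond,q_0),(\Box,q_\infty)\}.$$
Their states have polynomially many bits, and circuits for their moves can be computed in polynomial time.

Intuitively, $q_\infty$ inspects an arena to unbounded depth. If the machine rejects, then this is redundant, because $q_0$ finds an error or a missing successor first.

**Lemma 9.** *If the machine rejects the input, then $W_{L+1}(q_\infty)\subseteq W(q_0)$ in every arena.*

If the machine accepts, then $q_0$ finds nothing in an accepting computation tree. The outcome then depends on what $q_\infty$ finds arbitrarily far below that tree. This yields the lower bounds in the following theorem.

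**Theorem 10.** *The following problems are 2-ExpTime-complete:*

1. *given a basic definition, decide whether it has a uniform $\Sigma$-interpolant;*
2. *given two basic definitions, decide whether they are $\Sigma$-inseparable.*

## 5 Counting / Interpolant Size

A counter forces a large role depth. With only one role name, this does not by itself force the syntax tree of an interpolant to branch. We therefore interleave the counter with pairs of bits that have to agree.

Let $N=2^{2^n}$ and $\Gamma'=\{0,1,\dagger\}$. For $1\le t\le N$, let $\beta_t$ be the $2^n$-bit representation of $t-1$, least significant bit first. Consider the words
$$i_1\beta_1j_1\;i_2\beta_2j_2\cdots i_N\beta_Nj_N\;\dagger\qquad(i_t,j_t\in\{0,1\}).$$
Put $j_0=0$, and call the letter $i_t$ a *mismatch* if $i_t\ne j_{t-1}$. The final words are obtained by cutting each such word directly after its first mismatch, if it has one. The open words are their proper prefixes.

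To check these sets, the automaton stores its position in the current block $i_t\beta_tj_t$ and the most recent bit $j$. It also stores whether $t=1$, and whether all bits of $\beta_t$ read so far are 1. The latter flag gives the carry and recognizes the last block. The automaton may guess a position of $\beta_t$, store it with the correct bit of $\beta_{t+1}$, and stop if it reads a different letter there. Errors in $\beta_1$ and outside the counters are detected without guessing. There are no $\Box$-moves, and there is no $\Diamond$-move on $\dagger$ or on a mismatch.

This uses $O(n)$ bits. Put $\delta(\iota,\triangleright)=\{(\Diamond,q_0)\}$, and let $\mathcal T_n$ be the basic definition of the resulting automaton.

**Theorem 11.** *For every $n\ge1$, the basic definition $\mathcal T_n$ has size polynomial in $n$ and has a uniform $\Sigma$-interpolant. Moreover:*

1. *every uniform $\Sigma$-interpolant of $\mathcal T_n$ has role depth at least $2^{2^n}$ and contains at least $2^{2^{2^n}-1}$ occurrences of role restrictions;*
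2. *every alternating parity tree automaton, in the sense of [Lutz and Wolter, 2011], that accepts exactly the pointed $\Sigma$-interpretations that are $\Sigma$-bisimilar to a pointed model of $\mathcal T_n$ has at least $2^n$ states.*

The proof of Point 1 shows that every choice of $j_1,\dots,j_{N-1}$ needs its own branch in the syntax tree of the interpolant.

## 6 Conclusions

One definition over three symbols suffices to reach the worst case of forgetting in $\mathcal{ALC}$. Both directions of the definition are needed. For $C$ of role depth $m$, forgetting $B$ from $A\sqsubseteq C$ yields $A\sqsubseteq\exists r^m.\top$, as one sees by making $B$ true everywhere. Forgetting $B$ from $C\sqsubseteq A$ yields the empty TBox, as one sees by making $B$ empty. Unbounded role depth is also needed, since there are only finitely many inequivalent basic definitions of each depth.

Through the connection between uniform interpolation and coherence [Kowalski and Metcalfe, 2019], Theorem 10 has an algebraic reading. Let $t(x)$ be a term built from $x$, $\top$, $\wedge$ and $\Diamond$. It is 2-ExpTime-complete to decide whether the subalgebra that $t(x)$ generates in the free modal algebra on $x$ is finitely presented.

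We have not optimized the polynomial blow-up of the translation. The concepts $C_M$ branch heavily, and we leave open what happens when $C$ is a single path. We also leave open how small the interpolants of basic definitions can be made with fixpoint operators.

## References

- M. Adler and N. Immerman. An $n!$ lower bound on formula size. *ACM Trans. Comput. Log.* 4(3), 2003.
- E. Botoeva, B. Konev, C. Lutz, V. Ryzhikov, F. Wolter and M. Zakharyaschev. Inseparability and conservative extensions of description logic ontologies: a survey. *Reasoning Web*, 2016. arXiv:1804.07805.
- A. Chandra, D. Kozen and L. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
- T. French, W. van der Hoek, P. Iliev and B. Kooi. On the succinctness of some modal logics. *Artif. Intell.* 197, 2013.
- S. Ghilardi, C. Lutz and F. Wolter. Did I damage my ontology? A case for conservative extensions in description logics. *KR*, 2006.
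- G. Gottlob and C. Papadimitriou. On the complexity of single-rule datalog queries. *Inf. Comput.* 183(1), 2003.
- J. C. Jung, P. Koopmann and M. Knorr. Interpolation in knowledge representation. arXiv:2512.08833, 2025.
- S. Kikot, A. Kurucz, V. Podolskii and M. Zakharyaschev. Deciding boundedness of monadic sirups. *PODS*, 2021.
- B. Konev, D. Walther and F. Wolter. Forgetting and uniform interpolation in large-scale description logic terminologies. *IJCAI*, 2009.
- B. Konev, M. Ludwig, D. Walther and F. Wolter. The logical difference for the lightweight description logic EL. *J. Artif. Intell. Res.* 44, 2012.
- B. Konev, C. Lutz, D. Walther and F. Wolter. Model-theoretic inseparability and modularity of description logic ontologies. *Artif. Intell.* 203, 2013.
- T. Kowalski and G. Metcalfe. Uniform interpolation and coherence. *Ann. Pure Appl. Log.* 170(7), 2019.
- C. Lutz and F. Wolter. Foundations for uniform interpolation and forgetting in expressive description logics. *IJCAI*, 2011. arXiv:1104.2825.
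- C. Lutz, İ. Seylan and F. Wolter. An automata-theoretic approach to uniform interpolation and approximation in the description logic EL. *KR*, 2012.
- A. Meyer and L. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*, 1972.
- N. Nikitina and S. Rudolph. (Non-)succinctness of uniform interpolants of general terminologies in the description logic EL. *Artif. Intell.* 215, 2014.
- C. Papadimitriou and D. Wolfe. The complexity of facets resolved. *J. Comput. Syst. Sci.* 37(1), 1988.

## A Proofs for Section 2

**Proof of Proposition 2.** Clearly, $A\equiv C$ entails $A\sqsubseteq\exists r^m.\top$. Conversely, suppose that it entails an $\mathcal{EL}$-inclusion $D\sqsubseteq E$ over $\Sigma$. View $D$ as a tree interpretation, and attach a copy of the tree of $C$, by its root, to every node labelled $A$.

The result $\mathcal J$ is a model of $A\equiv C$:

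- The nodes labelled $A$ satisfy $C$.
- The new nodes do not, since they start no path of length $m$.
- The other nodes of $D$ do not either. If $j$ is the least depth of $B$ in $C$, then every $B$ reachable from such a node is at distance greater than $j$.

Hence the root of $\mathcal J$ satisfies $E$. Now let $d$ satisfy $D$ in a model of $A\sqsubseteq\exists r^m.\top$. The $\Sigma$-reduct of $\mathcal J$ has a homomorphism into that model that sends the root to $d$. So $d$ satisfies $E$. ∎

## B Proofs for Section 3

We begin with two observations on placements. We identify a truth assignment with its set of true literals.

**Moving branches.** Suppose that a variable has a certain pattern under $h$. Then any branch $G_v$ at the end of the spine can be moved so that $v$ has this pattern, without changing the rest of $h$.

Indeed, let $d_1,d_2$ be the images of the first and second node of the given variable. A path of $\ell+4$ steps starts at $d_2$. Map the first node of $v$ to $d_1$ and all its children to $d_2$. Map the rest along the path, which is possible because every $E_\kappa$ is at most $\ell+4$ steps deep.

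Similarly, the selected node can be moved to any step successor of the image of the hub. Neither operation changes the armed rules.

**Silent placements.** A placement $h$ is silent in each of the following cases.

- **(S1)** $\nu(h)=\emptyset$.
- **(S2)** $\nu(h)$ is a truth assignment that makes some switch true, but no switch of an armed rule.

For (S1), use $|g|\ge2$. For (S2), the complement of the true switch is missing from $\nu(h)$, and it belongs to $g\setminus\{\bar\sigma\}$ for the switch $\sigma$ of every armed rule.

**Proof of Theorem 5, Point 1.** Let $\mathcal I\models\mathcal T_M$. For a state $q$, let $V(q)$ be the set of elements that satisfy no $R_a$ with $a$ a literal over $s_1,\dots,s_n$ that is false in $q$. We show that $V(q)\subseteq W(q)$ and that all elements are good.

Elements outside $A$ are free, so fix $d\in A^{\mathcal I}$. Since $d$ satisfies $C_M$, there is a placement $h$ at $d$ in which every edge is realized by a path that has $B$ at the positions its step requires. Let $y$ be the image of the end of the spine.

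Every element of $A$ satisfies $H$, and hence every $\langle\mathsf H_\kappa\rangle\top$. The definitions of $G_v$ and $G_{\mathrm{suc}}$ therefore give:

**(a)** The element $y$ satisfies $T_\kappa$ if $\kappa$ contains a literal in $\nu(h)$, or if $\kappa$ is modal and the image of the hub satisfies $E_\kappa$. In particular, $d$ satisfies $R_a$ whenever $g\cup\{a\}\subseteq\nu(h)$.

Next we show:

**(b)** Every armed rule has a test $\kappa$ such that $y$ fails $T_\kappa$. In particular, by (a), its switch is not in $\nu(h)$.

Suppose that rule $i$ is a counterexample, and let $u\notin A^{\mathcal I}$ be the image of the $i$-th check node. The rest of the spine shows that $u$ satisfies $C_i$. It also satisfies $H$, $P$ and all $C_j$ with $j\ne i$, as these are attached to the check node.

The nodes $p_1,\dots,p_k$ steps along the attached copy of $P$ are mapped into $A$. Their images satisfy $C_M$, and hence $H$, $P$ and all $C_j$. So $u$ satisfies $P^+$. Thus $u$ satisfies $C_M$, which contradicts $u\notin A^{\mathcal I}$. This proves (b).

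Let $\Pi$ be the set of patterns that occur under $h$. Take the first of the following cases that applies.

*Case 1: $00\in\Pi$.* Give all variables this pattern. By (S1), $d$ is free.

*Case 2: $\Pi=\{11\}$.* Then $\nu(h)$ contains all literals. By (b), $d$ is inert. By (a), it belongs to no $V(q)$.

*Case 3: exactly one of $10,01$ is in $\Pi$.* Give all variables that pattern. The resulting truth assignment is contained in $\nu(h)$, so it makes no switch of an armed rule true. It makes some switch true, because there are switches of both polarities. By (S2), $d$ is free.

*Case 4: some switch belongs to no armed rule.* Both $10$ and $01$ occur, so we can realize a truth assignment in which this is the only true switch. By (S2), $d$ is free.

*Case 5: every switch belongs to an armed rule.* Then all clause and transfer rules and at least one letter rule are armed. Since $00\notin\Pi$, the set $\nu(h)$ contains a truth assignment $\nu_0$. By (b), it contains no switch, so $g\subseteq\nu_0$.

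By (a) and (b), $\nu_0$ does not contain the core of any armed clause rule or letter rule. Hence $\nu_0$ satisfies $\Phi$, and it makes $c_\gamma$ true whenever the letter rule of $\gamma$ is armed. So exactly one letter rule is armed, and $h$ gives an option $(\gamma,S)$ of $d$.

The assignment $\nu_0$ encodes a state $q_d$ and a move in $\delta(q_d,\gamma)$. Apply (a) and (b) to the transfer rules.

- If the move is $(\Diamond,q')$, then the image of the selected node belongs to $S\cap V(q')$.
- If the move is $(\Box,q')$, then $S\subseteq V(q')$.

Moreover, (a) shows that $d\in V(q)$ is possible only for $q=q_d$.

In all cases, an element of $V(q)$ is free or has an option on which a move of $q$ succeeds relative to the sets $V(\cdot)$. Since $W$ is the greatest fixpoint, $V(q)\subseteq W(q)$. In Case 5, this gives $d\in W(q_d)\subseteq W(\iota)$. In the other cases, $d$ is free or inert. So all elements are good. ∎

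**Proof of Theorem 5, Point 2.** Assume that all elements of $\mathcal I$ are good, and let $d$ be one of them. We construct a tree $\mathcal J$ and a map $\pi$ from $\mathcal J$ to $\mathcal I$ that sends the root to $d$. We put $A^{\mathcal J}=\pi^{-1}(A^{\mathcal I})$. Some nodes $u$ receive a state $q$, and then $\pi(u)\in W(q)$ will hold.

Process the nodes in order of depth. A node $u$ first gets one new child outside $B$ for each $r$-successor of $\pi(u)$, and $\pi$ maps the child to that successor.

If $\pi(u)\in A^{\mathcal I}$, then $u$ also becomes the root of a new copy of the tree of $C_M$, with the $B$-labels of that tree. We map this copy to $\mathcal I$ along a placement $h_u$ at $\pi(u)$, choosing a path of length $\lambda$ for each skeleton edge. Let $q$ be the state of $u$, or $\iota$ if it has none. The placement is chosen by the first clause that applies.

- **(i)** If $u$ has no state and $\pi(u)$ is inert, then $h_u$ arms no rule.
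- **(ii)** If $\pi(u)$ is free, then $h_u$ is silent.
- **(iii)** Otherwise, $\pi(u)\in W(q)$ is witnessed by an option $(\gamma,S)$ and a move. Take a placement that gives this option. Move its branches so that $\nu(h_u)$ is a truth assignment that satisfies $\Phi$, encodes $q$, $\gamma$ and the move, and makes all switches false.

In clause (iii), states are passed on. For a move $(\Diamond,q')$, place the selected node in $S\cap W(q')$ and give it the state $q'$. For a move $(\Box,q')$, give the state $q'$ to all nodes $\lambda$ edges below the hub, including those created later. These nodes are mapped into $S\subseteq W(q')$.

No node receives two states, because its ancestor at distance $\lambda$ is the hub of at most one copy. The graph of $\pi$ is a $\Sigma$-bisimulation, and $\mathcal J\models A\sqsubseteq C_M$. It remains to prove $\mathcal J\models C_M\sqsubseteq A$.

*Reading steps.* Every node is a non-root node of at most one copy. This copy alone determines whether the node is in $B$, since the root of $C_M$ has no label.

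Let $X\neq\emptyset$, and let $u_0,\dots,u_\lambda$ be a path in $\mathcal J$ that has $B$ at the positions required by $\langle X\rangle$. Since $u_\lambda$ is in $B$, it lies at some position $j\ge\mu+1$ of a step in some copy. As $\mathcal J$ is a tree, $u_{\mu+1}$ lies at position $j-\mu\ge1$ of the same step. It is also in $B$, so $j-\mu\ge\mu+1$, that is, $j=\lambda$. Hence the path is exactly a skeleton edge of a copy, and the label of this edge includes $X$.

There are two kinds of skeleton edges that leave a node $u$. The *inherited* edges belong to the copy in which $u$ is a non-root skeleton node, if there is one. The *root edges* belong to the copy rooted at $u$, and exist only if $u$ is in $A$. Root edges carry only the marks $\mathsf H_\kappa$, $\mathsf Z_1$ and $\mathsf Y_j$. Therefore:

**(c)** A step that contains $\mathsf N$, $\mathsf S$, some $\mathsf U_\kappa$, or some $\mathsf Z_t$ with $t\ge2$ can only follow an inherited edge.

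*Reading tests.* We next show:

**(d)** If $T_\kappa$ holds at the end of the spine of the copy rooted at $u$, then $\kappa$ contains a literal in $\nu(h_u)$, or $\kappa$ is modal and the hub of this copy satisfies $E_\kappa$.

By (c), the $\mathsf U_\kappa$-step enters one of the branches at the end of the spine, and the $\mathsf N$-step stays in that branch. There are three possibilities.

- The branch is $G_v$ with $v\in\kappa$. Its first node has no inherited $\mathsf H_\kappa$-edge, because $\neg v\notin\kappa$. So this node is in $A$, and $v\in\nu(h_u)$.
- The branch is $G_v$ with $\neg v\in\kappa$. Then $\kappa$ is not modal, so the second node satisfies $\langle\mathsf H_\kappa\rangle\top$. It has no inherited $\mathsf H_\kappa$-edge, because $v\notin\kappa$. So it is in $A$, and $\neg v\in\nu(h_u)$.
- The branch is $G_{\mathrm{suc}}$. Then $\kappa$ is modal and the hub satisfies $E_\kappa$.

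*Reading states.* We also need:

**(e)** A node $u$ with state $q$ fails $R_a$ for every literal $a$ that is false in $q$.

The node $u$ lies $\lambda$ edges below a hub. If it is a non-root skeleton node, then its skeleton parent is that hub. So it is the selected node or the target of a root edge. Such nodes have no inherited $\mathsf Z_1$-edge, since check nodes have depth at least 3.

Thus, if $u$ satisfies $R_a$, then $u$ is in $A$ and the first step of $R_a$ enters the spine of its own copy. By (c), the following $\mathsf Z$-steps stay on this spine. By (d), $g\cup\{a\}\subseteq\nu(h_u)$. But $h_u$ is silent, or $\nu(h_u)$ is a truth assignment that encodes $q$. Both are impossible, which proves (e).

*No node outside $A$ satisfies $C_M$.* Suppose that $w$ is such a node. It satisfies $H$, so it has an inherited edge that carries all marks $\mathsf H_\kappa$. Hence $w$ is the $i$-th check node of the copy rooted at $u$, for some $i$ and $u$.

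Since $w$ satisfies $P^+$, the steps $X_1,\dots,X_\ell$ can be followed from $w$. The only $\mathsf Z_1$-edge at $w$ starts the attached copy of $P$. By (c), the remaining steps follow that copy. Its nodes at distances $p_1,\dots,p_k$ from $w$ must therefore satisfy $H$. They have no inherited edge for this, so they are in $A$. Thus $h_u$ arms rule $i$.

The node $w$ also satisfies $C_i$. Its only $\mathsf Y_i$-edge is the next edge of the spine. By (c), all $T_\kappa$ with $\kappa$ a test of rule $i$ hold at the end of the spine.

Now consider how $h_u$ was chosen. Clause (i) is excluded because rule $i$ is armed. Under clause (ii), rule $i$ would have a test that consists of two literals outside $\nu(h_u)$, contrary to (d). So clause (iii) was used, and the switch of rule $i$ is false. By (d), all literals of its core are true in $\nu(h_u)$.

This excludes the armed letter rule and all clause rules. So rule $i$ is a transfer rule for some literal $a$. Its core says that the chosen move has the corresponding kind and leads to a state $q'$ in which $a$ is false. By (d), the hub satisfies $\langle\mathsf S\rangle R_a$ if the move is $(\Diamond,q')$, and $\langle\emptyset\rangle R_a$ if it is $(\Box,q')$. In both cases, a node with state $q'$ satisfies $R_a$. This contradicts (e). ∎

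**Proof of Lemma 6.** Let $Y$ be a set of skeleton nodes and $D$ a $\Sigma$-concept. There is a $\Sigma$-concept stating that some placement maps exactly the nodes of $Y$ into $A$, and maps the hub into $D$. To obtain it, write $\exists r^\lambda$ for each skeleton edge, put $A$ or $\neg A$ at each node, and add $D$ at the hub.

The set $Y$ determines the patterns and the armed rules. So finite disjunctions of these concepts, together with $\neg A$, define the inert elements and the free elements. They also define $W_m(q)$, by induction on $m$. In the induction step, the success of a move is expressed at the hub by $\top$, $\exists r^\lambda.W_{m-1}(q')$ or $\forall r^\lambda.W_{m-1}(q')$.

This gives $\mathsf{Good}_m$. Every good element satisfies it, so Point 1 of Theorem 5 yields $\mathcal T_M\models\top\sqsubseteq\mathsf{Good}_m$.

Suppose that $W_m(\iota)=W(\iota)$ in all arenas. Then all elements of a model of $\{\top\sqsubseteq\mathsf{Good}_m\}$ are good. By Point 2 of Theorem 5, such a model satisfies every $\Sigma$-inclusion entailed by $\mathcal T_M$. So this TBox is a uniform $\Sigma$-interpolant. ∎

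**Proof of Lemma 7.** The step successors of a gadget element are its successors before the new paths were inserted. The inserted elements are outside $A$ and hence free.

Consider an element $x_0$ in a gadget for $\gamma$. Every placement at $x_0$ maps the spine to $x_0,\dots,x_\ell$. Each $p_i+p_j$ is a multiple of 6 and at most $\ell-6$, while no $p_i$ is a multiple of 6. So the armed rules are exactly the letter rule of $\gamma$ and all clause and transfer rules.

Each variable has pattern $10$ or $01$, and both are available. The hub is mapped to an exit. No placement is silent: $\nu(h)$ is a truth assignment, so $g\not\subseteq\nu(h)$ would make the switch of an armed rule true.

Hence $x_0$ is neither free nor inert. Its only option consists of $\gamma$ and the elements $x_0$ of the successor vertices. The arena on these elements is thus a copy of $\mathcal G$.

All other elements of $A$ are free. From such an element, choose a path of $\ell+2$ steps. Its last two elements lie in a successor gadget and can be chosen as follows:

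| First element | Last two elements |
|---|---|
| $x_t$, where $t>0$ is a multiple of 3 | $x_{t-2},\ x_{t-1}$ |
| $y_1$ | $x_{\ell-1},\ x_\ell$ |
| $z_2$ | $x_\ell,\ z_1$ |

None of the elements on the right is in $A$. Extend the path to an infinite one and map the whole skeleton along it. This placement has $\nu(h)=\emptyset$, so it is silent.

Now restrict $\mathcal I_{\mathcal G}$ to the elements reachable from $x_\rho$. All of them other than $x_\rho$ are good, and $x_\rho$ is good iff $\rho\in W(\iota)$. In a finite arena, the approximants reach the fixpoint. Point 1 thus follows from Theorem 5 and Lemma 6.

For Point 2, the case $\rho\in W(\iota)$ follows from Point 1. So let $\rho\notin W(\iota)$. The restricted interpretation violates a $\Sigma$-consequence of $\mathcal T_M$, so some element of it fails $D$. The elements other than $x_\rho$ are good and closed under successors. By Theorem 5, they satisfy $D$. Hence $x_\rho$ fails $D$. ∎

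## C Proofs for Section 4

A *trace* from a position $d$ is a sequence of options $(\gamma_1,S_1),\dots,(\gamma_j,S_j)$ in which the $i$-th option belongs to a member of $S_{i-1}$, where $S_0=\{d\}$. Its *word* is $\gamma_1\cdots\gamma_j$. Following a run backwards along a trace, we obtain from (C1) and (C2):

**(∗)** If $d$ has a trace whose word is an error, or a trace whose word is open and whose last set contains a free position, then $d\in W(q_0)$.

**Proof of Lemma 8.** Let $d\in W_{L+1}(q_0)$. Unfold the definition of the approximants along $\Diamond$-moves, for at most $L$ rounds.

Suppose that we meet a free position, the move $\mathsf{stop}$, or a move $(\Box,q')$. Then $d\in W(q_0)$. In the last case, this uses $W_1(q')=W(q')$, which holds by (C3).

Otherwise, we obtain a trace of length $L$ and a run on its word. This word is over $\Gamma'$ and is not open. Its shortest non-open prefix has a run, so it is not final. Hence it is an error, and (∗) applies. ∎

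**Proof of Lemma 9.** Let $d\in W_{L+1}(q_\infty)\setminus W(q_0)$. We show that the machine accepts.

Call a trace from $d$ of length $j\le L$ *safe* if its word is open or final and $S_j\subseteq W_{L+1-j}(q_\infty)$. The empty trace is safe.

Consider a safe trace with an open word. By (∗), no member of $S_j$ is free. So each member has an option $(\gamma,S)$ with $\gamma\in\Gamma'$ and $S\subseteq W_{L-j}(q_\infty)$. Again by (∗), appending this option does not produce an error. Thus every member of $S_j$ provides a safe extension.

We claim that if a safe trace has the word $\alpha_0b_1\cdots b_t\alpha_t$, then the machine accepts from $\alpha_t$. The proof is by induction on the maximal length of a computation from $\alpha_t$.

- Let $\alpha_t$ be halting. No extension of the word is open. So a safe extension has a final word, and $\alpha_t$ is accepting.
- Let $\alpha_t$ be existential. Extending the trace $2^n+1$ times appends a bit and the corresponding successor configuration. The induction hypothesis applies to it.
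- Let $\alpha_t$ be universal and $b\in\{0,1\}$. Some safe extension appends $b$. Otherwise, every member of $S_j$ has an option with a letter in $\Gamma'\setminus\{b\}$, so $S_j\subseteq W(\mathit{no}_b)$. Following a run and taking $(\Box,\mathit{no}_b)$ on the last letter of $\alpha_t$ would then give $d\in W(q_0)$. We can therefore append either successor configuration and apply the induction hypothesis.

The empty trace extends to a safe trace with word $\alpha_0$. So the machine accepts. ∎

**Proof of Theorem 10.** For arbitrary $\mathcal{ALC}$-TBoxes and signatures, the existence of uniform interpolants is in 2-ExpTime [Lutz and Wolter, 2011], and so is inseparability (see [Botoeva et al., 2016]).

For the lower bounds, present $M_0$ and $M_1$ by $\Phi\wedge\neg f$ and $\Phi\wedge f$. Here $\Phi$ is a common CNF, and the auxiliary variable $f$ enables the additional move. We show that the following are equivalent:

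- the machine rejects;
- $\mathcal T_{M_1}$ has a uniform $\Sigma$-interpolant;
- $\mathcal T_{M_0}$ and $\mathcal T_{M_1}$ are $\Sigma$-inseparable.

The two translations have the same switches and the same numbers $k$ and $\lambda$. Apart from labels, their skeletons differ only in that one leaf in each copy of $G_f$ is attached after the first step in one skeleton, and after the second step in the other. Both attachment points have further children, so this leaf does not restrict placements. Hence the two translations define the same arena and the same inert elements in every interpretation, and they use the same gadgets.

*Suppose that the machine rejects.* Let $d\in W_{L+2}(\iota)$ for $M_1$. If $d$ is free or has an option with a letter other than $\triangleright$, then $d\in W(\iota)$ for both automata. Otherwise, $d$ has an option $(\triangleright,S)$ such that $S$ meets $W_{L+1}(q_0)$ or is contained in $W_{L+1}(q_\infty)$. Since $S\neq\emptyset$, Lemmas 8 and 9 show that $S$ meets $W(q_0)$. Again, $d\in W(\iota)$ for both automata.

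Thus $M_1$ is bounded, and Lemma 6 gives a uniform $\Sigma$-interpolant. Moreover, every move of $M_0$ is a move of $M_1$, so the two automata have the same set $W(\iota)$. They therefore have the same good elements in every interpretation. By Theorem 5, the two definitions are $\Sigma$-inseparable.

*Suppose that the machine accepts.* Fix an accepting computation tree, and form the prefix tree of the final words that describe its branches. Label the root $\rho$ with $\triangleright$, and every other vertex with the last letter of its word. We complete this tree to a graph in two ways.

- In $\mathcal G$, the leaves lead to a $\dagger$-vertex with a loop.
- In $\mathcal G_m$, they lead to a path of $m$ $\dagger$-vertices, then to a $\triangleright$-vertex, and then to a $\dagger$-vertex with a loop.

The word $\dagger$ is an error. So the second $\triangleright$-vertex is in $W(\iota)$, and $\rho$ is a source of all these graphs, for both automata.

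In none of the graphs is the successor of $\rho$ in $W(q_0)$. Every infinite path from it begins with a final word. Along such a word, a run cannot stop, and it cannot read the last letter. The moves $(\Box,\mathit{no}_b)$ fail because both successors of every universal configuration are present.

On the other hand, the successor of $\rho$ is in $W(q_\infty)$ in $\mathcal G$, but not in $\mathcal G_m$. So, for $M_1$, we have $\rho\in W(\iota)$ in $\mathcal G$ and $\rho\notin W(\iota)$ in $\mathcal G_m$.

The unravellings of $\mathcal I_{\mathcal G}$ and $\mathcal I_{\mathcal G_m}$ at $x_\rho$ agree up to depth $m$. No concept of role depth at most $m$ distinguishes their roots. Since $m$ is arbitrary, Lemma 7 shows that $\mathcal T_{M_1}$ has no uniform $\Sigma$-interpolant.

Finally, for $M_0$ we have $\rho\notin W(\iota)$ in $\mathcal G$. By Lemmas 6 and 7, the element $x_\rho$ of $\mathcal I_{\mathcal G}$ violates a $\Sigma$-consequence of $\mathcal T_{M_0}$, but none of $\mathcal T_{M_1}$. So the definitions are not $\Sigma$-inseparable. ∎

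## D Proofs for Section 5

**Proof of Theorem 11.** The automaton has a presentation of size polynomial in $n$, so $\mathcal T_n$ has polynomial size. The automaton is bounded by Lemma 8. Hence a uniform $\Sigma$-interpolant exists by Lemma 6.

*Point 1.* We build a graph $\mathcal G$ from disjoint paths, called *segments*.

- For $i,j\in\{0,1\}$ and $1\le t\le N$, the segment $[i,t,j]$ spells $i\beta_tj$.
- For $w=w_1\cdots w_N\in\{0,1\}^N$ and $1\le t\le N$, the segment $[w,t]$ spells $w_{t-1}\beta_tw_t$, where $w_0=0$.

We add $\triangleright$-vertices $\rho$ and $\rho_w$ for all $w$. We also add a $\dagger$-vertex with a loop, and a $0$-vertex that leads to it. Edges leave a segment at its last vertex and enter it at its first vertex. The remaining edges are as follows.

- The vertex $\rho$ leads to $[0,1,0]$ and $[0,1,1]$. The vertex $\rho_w$ leads to these two segments and to $[w,1]$.
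- For $t<N$, the segment $[i,t,j]$ leads to $[j,t+1,0]$, to $[j,t+1,1]$, and to every $[w,t+1]$ with $w_t\ne j$. The segment $[i,N,j]$ leads to the $\dagger$-vertex.
- The segment $[w,t]$ has all successors of $[w_{t-1},t,w_t]$ and one more. The additional successor is $[w,t+1]$ if $t<N$, and the $0$-vertex if $t=N$.

The vertices $\rho$ and $\rho_w$ are sources. An infinite path from a successor of $\rho$ either stays in segments $[i,t,j]$ until it reaches $\dagger$, or leaves them at a mismatch. In both cases it begins with a final word. So $\rho\notin W(\iota)$.

The path through $[w,1],\dots,[w,N]$ and the $0$-vertex spells an error. So $\rho_w\in W(\iota)$.

Let $\{\top\sqsubseteq D\}$ be a uniform $\Sigma$-interpolant, with $D$ in negation normal form. By Lemma 7, $D$ holds at every $x_{\rho_w}$ and fails at $x_\rho$.

Fix $w$. Each element of $\mathcal I_{\mathcal G}$ that belongs to $\rho_w$ or to $[w,t]$ has a *twin*. This is the corresponding element that belongs to $\rho$ or to $[w_{t-1},t,w_t]$, respectively. Twins agree on $A$. Call an element a *junction* if it is an exit of $\rho_w$ or of the last vertex of some $[w,t]$.

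We walk down the syntax tree of $D$. We maintain an occurrence $E$ of a subconcept and an element $x$ such that $E$ holds at $x$ and fails at its twin $x'$. We start with $D$ and $x_{\rho_w}$. The concept $E$ cannot be $\top$, $\bot$, $A$ or $\neg A$, so one of the following applies.

- If $E$ is a conjunction, pass to a conjunct that fails at $x'$. If it is a disjunction, pass to a disjunct that holds at $x$.
- Let $E$ be $\exists r.E'$ or $\forall r.E'$, and let $x$ not be a junction. Then twinning is a bijection between the successors of $x$ and those of $x'$. So we can pass to $E'$ and a suitable successor of $x$.
- Let $E$ be $\exists r.E'$ or $\forall r.E'$, and let $x$ be a junction. Then $x$ has all successors of $x'$ and exactly one more, say $z$. Hence $E$ is existential, and $E'$ holds at $z$ and fails at all successors of $x'$. As long as we have not reached the end of $[w,N]$, these include the twin of $z$. We pass to $E'$ and $z$.

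We stop on entering $[w,N]$. At that point, the walk has passed $N$ junctions. So the role depth of $D$ is at least $N$.

For $1\le t<N$, let $E_{w,t}$ be the occurrence reached on entering $[w,t+1]$. It lies directly below an existential restriction. The number of role restrictions above it depends only on $t$, since all paths through a gadget have the same length.

The concept $E_{w,t}$ holds at the entry of $[w,t+1]$. It fails at the entry of $[w',t+1]$ whenever $w'_t\ne w_t$, because that segment is a successor of $[w_{t-1},t,w_t]$.

Now let $w$ and $w'$ differ at some position $t<N$. Then $E_{w,t}$ and $E_{w',t}$ are different occurrences. They lie directly below role restrictions of the same nesting depth, so their subtrees are disjoint. Hence $E_{w,N-1}$ and $E_{w',N-1}$ are different occurrences too. It follows that $D$ contains at least $2^{N-1}$ occurrences of role restrictions.

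*Point 2.* Let $\mathcal G$ be the path that spells
$$\triangleright\;0\beta_10\;0\beta_20\cdots0\beta_N0\;\dagger,$$
with a loop at the end and with first vertex $\rho$. Then $\rho$ is a source outside $W(\iota)$. By Lemmas 6 and 7, the given tree automaton rejects $(\mathcal I_{\mathcal G},x_\rho)$.

Suppose that it has fewer than $2^n$ states. Then there are fewer than $N$ sets of states. So there are $t<t'$ such that the entries of the $t$-th and the $t'$-th block are accepted from exactly the same states.

Redirect the edges that enter the $t$-th block to the $t'$-th block. The tree automaton moves only forwards along edges, and the parity condition ignores finite prefixes. Runs from the two entries can therefore be exchanged, and $x_\rho$ is still rejected.

In the new graph, however, $\beta_{t'}$ stands in place of $\beta_t$. So the word after $\triangleright$ has a prefix that is an error, and $\rho\in W(\iota)$. By Lemma 7, $x_\rho$ must be accepted. This is a contradiction. ∎
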